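# The Exact Symmetry Budget: All-or-Nothing Weight Tying for Every Compact Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Tying weights over a group reduces variance, and it adds bias when the symmetry is only approximate. For linear maps over a cyclic group with a generic symmetry defect, Mohammad et al. (2026) argue from a truncated risk expansion that the best subgroup is either the whole group or the trivial one. We solve this selection problem for the *exact* risk, for *every compact group* and all orthogonal input and output representations. With $d$-dimensional Gaussian inputs, the risk is strictly monotone along the entire subgroup lattice unless the sample size $n$ satisfies $-\theta\le n_c-n\le2\theta$. Here $\theta=(d+2)/(n+1)$, and $n_c$ exceeds the leading-order boundary by $d+1$. Both constants in this window are optimal. At most three sample sizes $n\ge d+2$ are exceptional, and at most one if $n_c\ge3d+6$. Exceptions occur on an open set of parameters already in the cyclic model. We then remove the group and the Gaussian assumption: arbitrary nested linear architectures exchange rank within $O(d^2/n)$ of an explicit boundary, and this order is optimal. Finally, we prove a high-probability version for a single draw of the defect.

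## 1 Introduction

An equivariant layer is a linear subspace of weight matrices, and every subgroup of its symmetry group defines a larger subspace. If the target breaks the symmetry, one has to decide how far to relax the constraint.

Mohammad et al. (2026) study this decision for the cyclic group $C_d$ acting on $\mathbb R^d$, with noise level $\sigma$ and a uniformly oriented defect of size $\varepsilon$. Their all-or-nothing theorem says that, outside a null set of parameters, the optimum is an endpoint of the subgroup lattice. They place the switch at $n^\star=\sigma^2d(d-1)/\varepsilon^2$, and they suggest that the collapse can fail for groups with higher-dimensional irreducible representations.

Their proof discards an $o(1/n)$ remainder and uses the concavity of a term of order $\varepsilon^2/n$. Near $n^\star$, however, the discarded term of order $\sigma^2/n^2$ is just as large. The ranking of the true risks near the transition is therefore left open even for $C_d$. We show that these two terms almost cancel, for every compact group, and we compute what remains.

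**Contributions.**

1. A risk formula with no remainder, for every compact group, every target, and every $n\ge2$ at which the fit is unique and has finite risk (Propositions 1 and 2).
2. An exact all-or-nothing theorem that orders *every* nested pair of subgroups outside an optimal window (Theorem 3 and Corollary 4).
3. The list of cyclic models in which an intermediate subgroup can be strictly optimal. This happens for every composite $d\ne4$, so the null-set claim does not hold for the exact risk (Proposition 5).
4. An extension to arbitrary linear constraints and non-Gaussian inputs, with a window of optimal order (Theorem 6).
5. A version for one fixed generic defect, with exponentially small failure probability (Theorem 7).

The collapse is thus a property of least squares under an isotropic defect. What the group adds is sharpness: it narrows the window from $d^2/n$ to $d/n$.

## 2 Setup: architectures as subspaces and subgroups

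**Architecture family.** Give $\mathcal M=\mathbb R^{d'\times d}$ the Frobenius inner product, and fix a subspace $\mathcal V_0$ of codimension $D\ge1$. An *architecture* is a subspace $\mathcal V$ with $\mathcal V_0\subseteq\mathcal V\subseteq\mathcal M$. The *endpoints* are $\mathcal V_0$ and the dense layer $\mathcal M$.

**Group action.** In the *group setting*, a compact group $G$ acts orthogonally on $\mathbb R^d$ and $\mathbb R^{d'}$. A closed subgroup $H$ defines
$$\mathcal V_H=\{W: Wh=hW\text{ for all }h\in H\},$$
with orthogonal projection $\Pi_H$. We take $\mathcal V_0=\mathcal V_G$.

**Data model.** Let $\sigma,\varepsilon>0$. We observe $n$ independent copies of
$$y=W^\star x+\sigma\xi,\qquad W^\star=W_0+\varepsilon R,$$
where $W_0\in\mathcal V_0$ and $R$ is a unit vector of $\mathcal V_0^\perp$. The noise $\xi$ is centred, independent of $x$, and has identity covariance. Except in Theorems 6 and 7, $x\sim\mathcal N(0,I_d)$. The defect is *generic* if $R$ is uniform on its sphere.

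**Estimator.** Let $\hat W$ minimize $\sum_i|y_i-Wx_i|^2$ over $\mathcal V$. Define
$$r(\mathcal V;W^\star)=\mathbb E_{\rm data}\|\hat W-W^\star\|_F^2,\qquad \mathcal R(\mathcal V)=\mathbb E_R\,r(\mathcal V;W^\star),\qquad v(\mathcal V)=r(\mathcal V;0)/\sigma^2 .$$
These are the excess risk, its average over a generic defect, and the variance per unit of noise. We call $\mathcal V$ *feasible* at $n$ if $\hat W$ is almost surely unique and has finite risk. Throughout,
$$\tau^2=\frac{\varepsilon^2}{D},\qquad n^\star=\frac{\sigma^2D}{\varepsilon^2},\qquad n_c=n^\star+d+1,\qquad \theta=\theta_n=\frac{d+2}{n+1}.$$
In the cyclic model, $D=d(d-1)$.

**Irreducible blocks.** Decompose $\mathbb R^{d'}$ orthogonally into real $H$-irreducible subspaces. Least squares over $\mathcal V_H$ splits into one problem for each summand $U$, and the risks add.

By Schur's lemma and Frobenius' theorem, $\mathbb D=\operatorname{End}_H(U)$ is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$. Write $\mathbb R^d\cong U^m\oplus X_0$ isometrically, where $X_0$ contains no copy of $U$, and write $x=(z_1,\dots,z_m,x_0)$ accordingly. Set
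$$\ell=\dim U,\qquad \beta=\dim\mathbb D,\qquad N=n\ell,\qquad \Delta=N-\beta(m-1)-2 .$$
The equivariant maps into $U$ are $x\mapsto\sum_a u_az_a$ with $u_a\in\mathbb D$.

The algebra $\mathbb D$ is closed under transposition, and its symmetric elements are scalars. Hence $u^\top u=|u|^2I$, where $|u|^2=\|u\|_F^2/\ell$. Fix a basis $J_1=I,J_2,\dots,J_\beta$ of $\mathbb D$ that is orthonormal for $|\cdot|$.

## 3 Exact risk, collapse, and the transition window

All proofs are given in Appendix A.

**Proposition 1 (Exact risk of a block).** Let the output space $U$ be $H$-irreducible, with $m\ge1$ and $n\ge2$. Then $\mathcal V_H$ is feasible if and only if $\Delta>0$. Write $((I-\Pi_H)W^\star)x=\sum_aA_az_a+Bx_0$, and put
$$\alpha=\sum_a\|A_a\|_F^2,\qquad f=\frac{\beta\alpha+\sum_{a,j}\operatorname{tr}[(J_j^\top A_a)^2]}{N+2}.$$
If $\Delta>0$, then
$$r(\mathcal V_H;W^\star)=\alpha+\|B\|_F^2+\frac{\beta m}{\Delta}\big(\sigma^2\ell+\|B\|_F^2\big)+f+\frac{\beta(m-1)(N+\beta)}{\Delta(N-\beta)}(\alpha-f).\tag{1}$$

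The part $B$ of the defect behaves like extra noise. The parts $A_a$ do not, because they act on the same inputs that the model uses. They produce the last two terms.

**Proposition 2 (Generic defect).** Let $n\ge3$ and let $\mathcal V_H$ be feasible. For each summand $U$ with $m\ge1$, put
$$v_U=\frac{\beta m\ell}{\Delta},\quad \eta=\frac{(\ell-1)(\ell+2)}{\ell(N+2)},\quad \zeta=\frac{2\beta(\ell+\beta-2-2\ell\eta)}{\ell(N-\beta)},\quad \kappa_U=4\eta+(m-1)\zeta .$$
If $m=0$, put $v_U=\kappa_U=0$. Then $v(\mathcal V_H)=\sum_Uv_U$, and
$$\mathcal R(\mathcal V_H)=\tau^2\Big[dd'+\sum_Uv_U\,(n_c-n-\kappa_U)\Big].\tag{2}$$
Moreover, $\zeta\ge0$ and $0\le\kappa_U\le\theta$.

Every block of every subgroup therefore changes sign at almost the same sample size. The main theorem shows that the same is true of the difference between two nested architectures, however close they are.

**Theorem 3 (All-or-nothing, exact).** Let $G$ be any compact group, and let $H\le K\le G$ be closed subgroups with $\mathcal V_H\ne\mathcal V_K$. Suppose that $n\ge3$ and that $\mathcal V_H$ is feasible. Then $\mathcal V_K$ is feasible, $v(\mathcal V_H)>v(\mathcal V_K)$, and
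$$\mathcal R(\mathcal V_H)-\mathcal R(\mathcal V_K)=\tau^2\big(v(\mathcal V_H)-v(\mathcal V_K)\big)\,(n_c-n-e_{H,K}),\qquad -\theta\le e_{H,K}\le2\theta .\tag{3}$$
The number $e_{H,K}$ does not depend on $\sigma$ or $\varepsilon$. The constants $-1$ and $2$ are best possible, even for the weaker conclusion that some endpoint is optimal whenever $n_c-n\notin[-\theta,2\theta]$.

**Corollary 4 (Phase boundary).** Let $n\ge d+2$. Then every $\mathcal V_H$ is feasible, and the following hold.

- If $n<n_c-2\theta_n$, every strict increase in tying lowers the risk, so $\mathcal V_G$ is the unique optimum.
- If $n>n_c+\theta_n$, every strict increase in tying raises the risk, so the dense layer is the unique optimum.

These cases cover all but at most three integers $n\ge d+2$. If $n^\star\ge2d+5$, they cover all but at most one.

For $3\le n\le d+1$ the dense layer is infeasible. In that range $n^\star>2$ implies $n_c-n>2\theta$, so $\mathcal V_G$ beats every other feasible subgroup architecture.

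The exceptional sample size is unavoidable in the original model.

**Proposition 5 (The cyclic model).** Let $C_d$ act by shifts on both the input and the output, with $d\ge2$. For $k\mid d$, put $m=d/k$, $a_k=\gcd(k,2)$ and $t=n_c-n$. For $n\ge d+2$,
$$\frac{\mathcal R(\mathcal V_{C_k})}{\tau^2}=d^2+\frac{a_km^2\,t}{n-m-1}+\frac{(k-a_k)m^2}{n-m}\Big(t-\frac{2(m+1)}{n+1}\Big).\tag{4}$$
If $d$ is prime or $d=4$, an endpoint is always optimal. For every other $d$ and every $n\ge d+2$, an intermediate subgroup strictly beats both endpoints on a nonempty open set of $(\sigma,\varepsilon)$.

Many tying schemes, such as short filters or Toeplitz layers, are not given by equivariance under a compact group. We now allow any subspace, together with a wider class of inputs.

Call $x$ *$\Lambda$-regular* if it is centred, $\mathbb Exx^\top=I$, and every unit vector $u$ satisfies
$$\mathbb E\exp(\langle u,x\rangle^2/\Lambda^2)\le2,\qquad \mathbb P(|\langle u,x\rangle|\le s)\le\Lambda s\quad\text{for all }s>0.$$
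Below, $c,C,C_0$ and $C'$ denote positive constants that depend only on $\Lambda$.

For architectures $\mathcal V'\subsetneq\mathcal V$, choose an orthonormal basis $W_1,\dots,W_g$ of $\mathcal V\cap\mathcal V'^\perp$ and set
$$\nu=\frac1g\sum_{a=1}^g\mathbb E\big[|x|^2|W_ax|^2\big]-1 .$$
If the coordinates of $x$ are independent with common fourth moment $\mu_4$, then $\nu=d+\mu_4-2$ for every pair. In particular, $\nu=d+1$ for Gaussian inputs.

**Theorem 6 (Collapse without a group).** Let $x$ be $\Lambda$-regular and let $n\ge C_0d$. For all architectures $\mathcal V'\subsetneq\mathcal V$, we have $v(\mathcal V)-v(\mathcal V')\ge cg/n$ and
$$\mathcal R(\mathcal V)-\mathcal R(\mathcal V')=\tau^2\big(v(\mathcal V)-v(\mathcal V')\big)(n^\star+\nu-n-e),\qquad |e|\le Cd^2/n .\tag{5}$$
The order $d^2/n$ cannot be improved, even for Gaussian inputs.

Suppose that the coordinates are i.i.d. and that $n^\star\ge C'd^2$. Then any $n\ge C_0d$ with $|n-n^\star-\nu|\le Cd^2/n$ exceeds $2Cd^2$, so it lies at distance less than $1/2$ from $n^\star+\nu$. With at most this one exception, an endpoint is optimal among *all* subspaces between $\mathcal V_0$ and $\mathcal M$.

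The results so far average over the defect, whereas a given task has only one.

**Theorem 7 (A single defect).** In the setting of Theorem 6, let $0<\gamma\le1$ and suppose that
$$|n^\star+\nu-n|\ge\gamma n+Cd^2/n .$$
With probability at least $1-\exp(-c\gamma^2g)$ over a generic $R$, the difference $r(\mathcal V;W^\star)-r(\mathcal V';W^\star)$ has the sign of $n^\star+\nu-n$.

If instead $\varepsilon\to0$ and $n/n^\star\to\lambda\in(0,\infty)$, with everything else fixed, then
$$\tau^{-2}\big(r(\mathcal V;W^\star)-r(\mathcal V';W^\star)\big)\to g/\lambda-Db,\qquad b=\sum_{a=1}^g\langle R,W_a\rangle^2 .\tag{6}$$

For $g<D$, the variable $b$ has law $\mathrm{Beta}(g/2,(D-g)/2)$, with relative standard deviation $\sqrt{2(D-g)/(g(D+2))}$. The limiting crossing point is $\lambda=g/(Db)$. So the scale $\gamma\asymp g^{-1/2}$ in the theorem matches the fluctuations of $b$ whenever $g\le D/2$.

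## 4 Examples

We use the parameters $d=12$ and $\sigma=0.5$ of Mohammad et al. (2026). No new simulations are involved.

### 4.1 An intermediate optimum

For $\varepsilon=0.1$ we have $n^\star=3300$ and $n_c=3313$. By Corollary 4, $k=12$ is optimal for $14\le n\le3312$, and $k=1$ is optimal for $n\ge3314$. At $n=3313$, equation (4) gives
$$\mathcal R(\mathcal V_{C_k})=\tau^2\Big(144-\frac{b_k}{3314\,(3313-12/k)}\Big),$$
with the following coefficients.

| $k$ | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| $b_k$ | 0 | 0 | **320** | 144 | 96 | 40 |

The optimum thus moves $12\to3\to1$ and spends exactly one sample size at $k=3$. Its advantage there is far too small to matter in practice.

### 4.2 The shift by $d+1$

The three smallest crossovers measured by Mohammad et al. exceed their prediction. In each case $n^\star$ lies outside the reported interquartile range, while $n_c$ lies inside it.

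| $\varepsilon$ | 0.40 | 0.57 | 0.80 |
|---|---|---|---|
| reported median [IQR] | 224 [208, 240] | 118 [108, 128] | 70 [62, 78] |
| $n^\star$ | 206 | 102 | 52 |
| $n_c$ | 219 | 115 | 65 |

### 4.3 A fixed defect widens the window

In the cyclic model, every comparison with an endpoint has $g\ge d$. By a union bound, at any $n$ covered by Theorem 7 the predicted endpoint is the unique optimum with probability at least $1-d\exp(-c\gamma^2d)$.

A window proportional to $n^\star$ cannot be avoided. Take $\mathcal V'=\mathcal V_0$ and any intermediate $\mathcal V$. The event $b>g/D$ has positive probability. On this event, applying (6) to both endpoints shows that $\mathcal V$ beats them in the limit whenever
$$\frac{g}{Db}<\lambda<\frac{D-g}{D(1-b)}.$$
This interval contains $1$.

## 5 Related work

**Choosing a subgroup.** The model, the generic defect, the leading-order boundary $n^\star$ and the all-or-nothing principle are due to Mohammad et al. (2026). They also note that the identity $\mathbb E(xx^\top-I)^2=(d+1)I$ governs their coupling term. Petrache and Trivedi (2023) bound the approximation–generalization trade-off for much more general classes. Such bounds do not rank exact risks.

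**Exact formulas under equivariance.** Elesedy and Zaidi (2021) compute the gain from *projecting* the dense least-squares fit onto an equivariant subspace. Huang, Levie and Villar (2023, Theorem 2) allow the projection to use a misspecified permutation group. Averaging their formula over a generic defect gives the threshold $n^\star+d+1$ for the projected estimator.

That estimator is different from constrained least squares. It needs $n>d+1$, and its estimation error does not depend on the defect. The terms of (1) that couple the defect to the design have no counterpart there, and neither does the window.

Constrained least squares is closely related to full group augmentation; see Chen, Dobriban and Lee (2020). Morisset, Durmus and Hardy (2026) give deterministic equivalents for augmented ridge regression.

**Random-design least squares.** The case $\ell=1$ of (1) is the subset-regression formula of Breiman and Freedman (1983). Belkin, Hsu and Xu (2020) average that formula over random subsets, which amounts to the case $\ell=1$ of (2). The reduction to real, complex and quaternionic blocks is classical for invariant Gaussian models (Andersson, 1975). Our proof of (1) uses the Frisch–Waugh–Lovell device of partialling out regressors. Theorem 6 uses the negative-moment bound of Mourtada (2022), who applies it to unconstrained least squares.

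To our knowledge, formula (1) for general blocks and the comparisons in Theorems 3, 6 and 7 are new.

## 6 Limitations

We treat unregularized linear fits with isotropic inputs and noise. (i) We do not rank infeasible architectures, so minimum-norm interpolation is not covered. (ii) The explicit constants of Theorem 3 require Gaussian inputs. Theorems 6 and 7 have unspecified constants and need $n\ge C_0d$. (iii) Theorem 7 concerns one sample size and, through a union bound, a family of architectures chosen independently of $R$. An architecture tailored to the defect can beat both endpoints.

## 7 Conclusion

Under a generic defect, the order of the whole subgroup lattice reverses at $n_c=\sigma^2D/\varepsilon^2+d+1$, for every compact group. Intermediate subgroups can win, but only in a window of width $3(d+2)/(n+1)$. Arbitrary linear constraints obey the same law with a window of order $d^2/n$.

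## Impact Statement

This work is theoretical. In the linear model studied here, it implies that a lasting advantage for partial weight tying has to come from alignment between the architecture and the particular defect.

## Appendix A. Proofs

### Proof of Proposition 1

Stack the $n$ observations of $z_a$ into $Z_a\in U^n\cong\mathbb R^N$, and let matrices act sample by sample. The $Z_a$ are independent standard Gaussian vectors. Least squares projects the stacked response onto $\sum_a\mathbb DZ_a$.

Let $u_a$ be the coefficients of $\Pi_HW^\star$ and $\hat u_a$ those of $\hat W$. By orthogonality,
$$\|\hat W-W^\star\|_F^2=\alpha+\|B\|_F^2+\ell\sum_a|\hat u_a-u_a|^2 .\tag{7}$$

*Isolating one coefficient.* If $\Delta+2\le0$, then $\beta m>N$ and the fit is not unique. Otherwise $\beta m\le N$, because $\beta$ divides $N$. The $Z_a$ are then almost surely independent over $\mathbb D$, and the fit is unique.

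Put $L=\sum_{a\ge2}\mathbb DZ_a$. Both $L$ and $L^\perp$ are $\mathbb D$-invariant. Write
$$Z_1=Z^\parallel+\rho q,\qquad Z^\parallel\in L,\quad q\in L^\perp,\quad |q|=1,\quad\rho>0 .$$
Then $\rho^2\sim\chi^2_{\Delta+2}$, independently of $(q,Z^\parallel,Z_2,\dots,Z_m)$.

Let $\pi_q(w)=\sum_j\langle J_jq,w\rangle^2$ be the squared length of the projection of $w$ onto $\mathbb Dq$. Taking the $\mathbb Dq$-component of the fit gives
$$|\hat u_1-u_1|^2=\rho^{-2}\,\pi_q\Big(\rho A_1q+A_1Z^\parallel+\sum_{a\ge2}A_aZ_a+B\mathbf x_0+\sigma\boldsymbol\xi\Big),\tag{8}$$
where $\mathbf x_0$ and $\boldsymbol\xi$ are also stacked.

If $\Delta\in\{-1,0\}$, then $\mathbb E\rho^{-2}=\infty$ and the noise makes the risk infinite. From now on let $\Delta>0$, so that $\mathbb E\rho^{-2}=1/\Delta$.

Changing the sign of any one of $Z^\parallel,Z_2,\dots,Z_m,\mathbf x_0$ preserves the joint law and leaves $\rho$, $q$ and the others unchanged. The noise is independent and centred. So all cross terms in (8) have mean zero.

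The joint law of $(q,Z^\parallel,Z_2,\dots,Z_m)$ is also invariant under the $\mathbb D$-linear isometries of $U^n$. By Gram–Schmidt over $\mathbb D$, these act transitively on $\mathbb D$-orthonormal frames. Hence $q$ is uniform on the unit sphere. Moreover, when $m\ge2$ and $Z$ is one of $Z^\parallel,Z_2,\dots,Z_m$, the law of $q$ given $Z$ is uniform on the unit sphere of $(\mathbb DZ)^\perp$. The direction of such a $Z$ is itself uniform and independent of its length.

*Terms independent of $q$.* For fixed $w$ we have $\mathbb E\pi_q(w)=\beta|w|^2/N$. The last two terms of (8) therefore contribute
$$\frac\beta\Delta\big(\|B\|_F^2/\ell+\sigma^2\big).$$

*The first term.* For any $N\times N$ matrix $T$, the fourth moments of the sphere give
$$\mathbb E\langle q,Tq\rangle^2=\frac{(\operatorname{tr}T)^2+\|T\|_F^2+\operatorname{tr}T^2}{N(N+2)} .$$
Take $T=I_n\otimes J_j^\top A_a$, which is traceless because $A_a\perp\mathbb D$. Summing over $j$ gives
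$$\mathbb E\pi_q(A_aq)=\frac{f_a}\ell,\qquad f_a=\frac{\beta\|A_a\|_F^2+\sum_j\operatorname{tr}[(J_j^\top A_a)^2]}{N+2}.$$
So the first term of (8) contributes $f_1/\ell$. Note that $\sum_af_a=f$.

*The remaining terms.* These are absent if $m=1$. Otherwise, for $Z$ as above,
$$\mathbb E\pi_q(A_aZ)=\frac{\beta\,\mathbb E\big[|A_aZ|^2-\pi_{Z/|Z|}(A_aZ)\big]}{N-\beta}=\frac{\beta\,\mathbb E|Z|^2}{N-\beta}\cdot\frac{\|A_a\|_F^2-f_a}{\ell}.$$
Here $\mathbb E|Z^\parallel|^2=\beta(m-1)$ and $\mathbb E|Z_a|^2=N$.

Combining the three parts,
$$\ell\,\mathbb E|\hat u_1-u_1|^2=\frac{\beta(\|B\|_F^2+\sigma^2\ell)}{\Delta}+f_1+\frac{\beta}{\Delta(N-\beta)}\Big[\beta(m-1)(\|A_1\|_F^2-f_1)+N\sum_{a\ge2}(\|A_a\|_F^2-f_a)\Big].$$
The same computation applies to each of the $m$ coefficients. Summing and substituting into (7) proves (1). ∎

### Proof of Proposition 2

Since $\mathcal V_G\subseteq\mathcal V_H$, the matrix $(I-\Pi_H)W^\star$ has second-moment operator $\tau^2(I-\Pi_H)$. A block with $m=0$ therefore contributes $\tau^2d\ell$. For $m\ge1$,
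$$\mathbb E\|B\|_F^2=\tau^2\ell(d-m\ell),\qquad \mathbb E\alpha=\tau^2m(\ell^2-\beta).$$

Transposition has trace $\ell$ on the $\ell\times\ell$ matrices and trace $2-\beta$ on $\mathbb D$. Multiplication by $J_j^\top$ is an isometry of $\mathbb D^\perp$. Hence
$$\mathbb E\operatorname{tr}[(J_j^\top A_a)^2]=\tau^2(\ell+\beta-2),\qquad \mathbb Ef=\tau^2\beta m\ell\eta .$$

The coefficient of $\sigma^2$ in (1) is $v_U$. Substituting these means and $\sigma^2=\tau^2n^\star$ into (1), the block contributes $\tau^2[d\ell+v_US(m)]$, where
$$S(m)=n^\star+d-m\ell+\Delta\Big(\eta-\frac1\ell\Big)+(m-1)(N+\beta)\mu,\qquad \mu=\frac{\ell^2-\beta-\beta\ell\eta}{\ell(N-\beta)} .$$
The function $S$ is affine in $m$. The identity $(N+2)\eta=\ell+1-2/\ell$ gives $S(1)=n_c-n-4\eta$. The slope of $S$ is
$$-\ell-\beta\eta+\frac\beta\ell+(N+\beta)\mu=-2\beta(\eta-\mu)=-2\beta\,\frac{N\ell\eta-\ell^2+\beta}{\ell(N-\beta)}=-\zeta,$$
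where the last step uses the same identity. Thus $S(m)=n_c-n-\kappa_U$, and summing over blocks gives (2).

For the bounds, put $\chi=4(\ell-1)/(N+2)$. The inequality $\chi\le\ell/(n+1)$ is equivalent to $n(\ell-2)^2\ge2(\ell-2)$, which holds for every integer $\ell\ge1$. Hence
$$0\le4\eta=\frac{\ell+2}{\ell}\chi\le\frac{\ell+2}{n+1}.$$

Next, $2\ell\eta\le\ell-1$. This is trivial for $\ell=1$, and for $\ell\ge2$ it is equivalent to $(n-2)\ell\ge2$. So the expression defining $\zeta$ is nonnegative and nondecreasing in $\beta\in[1,\ell]$, and its value at $\beta=\ell$ is $\chi$. Since $U$ is a vector space over $\mathbb D$, we have $\beta\le\ell$, and therefore $0\le\zeta\le\ell/(n+1)$. It follows that
$$0\le\kappa_U\le\frac{m\ell+2}{n+1}\le\theta .\qquad∎$$

### Proof of Theorem 3

Decompose the output into $K$-irreducible summands. Fix one summand $U$, with parameters $(\ell,\beta,m)$. Split it orthogonally into $H$-irreducibles $U_1,\dots,U_s$, with parameters $(\ell_i,\beta_i,m_i)$. Write $v,\kappa$ and $v_i,\kappa_i$ for the quantities of Proposition 2. Then
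$$v=\frac{\beta m}{n-(\beta(m-1)+2)/\ell},\tag{9}$$
and the same formula holds for $v_i$.

*Restriction does not decrease the variance of a block.* Suppose that $m\ge1$, and let $h_i=\dim\operatorname{Hom}_H(U,U_i)$. This nonzero space is a vector space over $\operatorname{End}_K(U)$ and also over $\operatorname{End}_H(U_i)$. So $h_i\ge\max(\beta,\beta_i)$. The input contains $U^m$, so
$$\beta_im_i=\dim\operatorname{Hom}_H(\mathbb R^d,U_i)\ge mh_i .$$
Consequently $\beta_im_i\ge\beta m$ and $\beta_i(m_i-1)\ge(m-1)h_i\ge\beta(m-1)$.

Since also $\ell_i\le\ell$, the denominator in (9) is at least that of $v_i$, which is positive. This proves that $\mathcal V_K$ is feasible, and that
$$v_i\ge\frac{\beta_im_i}{\beta m}\,v\ge v .\tag{10}$$

*Comparison on one block.* Put $\bar v=\sum_iv_i$. We claim that $\bar v\ge v$, strictly if the two classes of maps into $U$ differ, and that
$$-\theta(\bar v-v)\le\sum_iv_i\kappa_i-v\kappa\le2\theta(\bar v-v).\tag{11}$$

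First suppose that $m=0$, or that $s\ge2$, or that $s=1$ and $\beta_1\ne\beta$. In the last case, $\operatorname{End}_K(U)\subsetneq\operatorname{End}_H(U)$ forces $h_1=\beta_1\ge2\beta$. In all three cases $\bar v\ge2v$, either trivially or by (10). Equivalently, $v\le\bar v-v$ and $\bar v\le2(\bar v-v)$.

By Proposition 2, the middle expression in (11) lies in $[-\theta v,\theta\bar v]$, so (11) follows. If the classes differ, then $\bar v>0$ and hence $\bar v>v$.

The remaining case is $s=1$, $\beta_1=\beta$ and $m_1\ge m\ge1$. If $m_1=m$, the two classes coincide and every term in (11) is zero.

If $m_1>m$, then (10) gives $0<(m_1-m)v\le m(v_1-v)$. The two blocks have the same $\eta$ and $\zeta$, so
$$0\le v_1\kappa_1-v\kappa=\kappa_1(v_1-v)+\zeta(m_1-m)v\le(\kappa_1+m\zeta)(v_1-v).$$
Finally, $m\zeta\le(m_1-1)\zeta\le\kappa_1\le\theta$. This proves the claim.

Summing (11) over $U$ and using (2) gives (3).

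*Optimality.* Let $d\ge4$ be even. Let $G=U(1)^2$ act on the input $\mathbb C^{d/2-1}\oplus\mathbb C$ by $(u,u')\cdot(z,z')=(uz,u'z')$, and on the output $\mathbb C$ by multiplication by $u$. Let $H$ be the diagonal subgroup.

For both $G$ and $H$, the output is one block with $\ell=\beta=2$. Its multiplicity is $d/2-1$ for $G$ and $d/2$ for $H$. Proposition 2 gives the following values.

| subgroup | $G$ | $H$ | $\{1\}$ |
|---|---|---|---|
| $\lim_{n\to\infty}nv$ | $d-2$ | $d$ | $2d$ |
| $(n+1)\kappa$ | $d$ | $d+2$ | $0$ |

As $n\to\infty$, it follows that
$$e_{\{1\},H}/\theta\to-1,\qquad e_{H,G}/\theta\to\frac{2d}{d+2}.$$
By (3), $H$ strictly beats both endpoints exactly when $e_{\{1\},H}<n_c-n<e_{H,G}$. For large $n$, every value in this interval is attained by some $\varepsilon$. Taking $d$ large completes the proof. ∎

### Proof of Corollary 4

For the trivial subgroup, $\Delta=n-d-1>0$. Theorem 3 therefore gives feasibility of every $\mathcal V_H$, as well as both orderings.

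Since $\theta_n<1$, every uncovered $n$ lies in $(n_c-2,n_c+1)$. This interval contains at most three integers.

If $n<n'$ are both uncovered, then $1\le n'-n\le2\theta_n+\theta_{n'}<3\theta_n$. Thus $n\le3d+4$, and so $n_c<n+2\le3d+6$. This means that $n^\star<2d+5$. ∎

### Proof of Proposition 5

Under $C_k$, the space $\mathbb R^d$ consists of $m$ copies of the regular representation. The output has two kinds of block, each with input multiplicity $m$.

- There are $ma_k$ blocks with $\ell=\beta=1$. They have $v_U=m/(n-m-1)$ and $\kappa_U=0$.
- There are $m(k-a_k)/2$ blocks with $\ell=\beta=2$. They have $v_U=2m/(n-m)$ and $\kappa_U=2(m+1)/(n+1)$.

Substituting into (2) gives (4).

For prime $d$ there is no intermediate subgroup. For $d=4$, equation (4) shows that $k=1$ is at least as good as $k=2$ when $t\le0$, and that $k=4$ is better than $k=2$ when $t\ge0$.

Every other $d$ has a divisor $k$ with $3\le k<d$. For this divisor, $m\ge2$ and $k-a_k\ge k/2$. Choose $(\sigma,\varepsilon)$ with $n^\star=n-d-1$, so that $t=0$. Then
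$$\frac{(k-a_k)m^2(m+1)}{n-m}\ge\frac{3d}{n-m}>\frac{2(d-a_d)}{n-1}>0 .$$
By (4), $C_k$ strictly beats both endpoints. By continuity, this persists on a neighbourhood of $(\sigma,\varepsilon)$. ∎

### Proof of Theorem 6

Write $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top=I+Y$, and let $\|\cdot\|$ be the operator norm. We use two published estimates. For $\Lambda$-regular $x$ and $n\ge C_0d$,
$$\mathbb E\|Y\|^8\le C(d/n)^4,\qquad \mathbb E\|\hat\Sigma^{-1}\|^2\le C .\tag{12}$$
The first is the integrated form of the sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1). The second follows from the small-ball condition by Mourtada (2022, Corollary 4). In particular, the condition number $\omega=\|\hat\Sigma\|\|\hat\Sigma^{-1}\|$ satisfies $\mathbb E\omega\le C$.

*An operator formula for the risk.* Let symmetric $d\times d$ matrices act on $\mathcal M$ by right multiplication, and take traces on $\mathcal M$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $p=\dim\mathcal V$. Let $F$ be the inverse of $\Pi\hat\Sigma\Pi$ on $\mathcal V$, extended by zero on $\mathcal V^\perp$, and put $P=F\hat\Sigma$. Primes refer to $\mathcal V'$.

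The normal equations give $\hat W=PW^\star+\sigma F(n^{-1}\sum_i\xi_ix_i^\top)$. Since $F\hat\Sigma F=F$,
$$r(\mathcal V;W^\star)=\langle W^\star,QW^\star\rangle+\sigma^2v(\mathcal V),\qquad Q=\mathbb E(I-P)^\top(I-P),\qquad v(\mathcal V)=\frac{\mathbb E\operatorname{tr}F}n .\tag{13}$$
The operator $Q$ vanishes on $\mathcal V_0$. Therefore
$$\mathcal R(\mathcal V)/\tau^2=dd'-2p+\mathbb E\operatorname{tr}PP^\top+n^\star v(\mathcal V).\tag{14}$$

The operators $P,P',I-P,I-P'$ and $P-P'$ are orthogonal projections for the inner product $\langle\cdot,\hat\Sigma\,\cdot\rangle$. Each therefore has norm at most $\sqrt\omega$, and $P-P'$ has rank $g$. Define
$$h(Y)=\operatorname{tr}(F-F'),\qquad \Phi(Y)=h(Y)+\operatorname{tr}(F\hat\Sigma^2F-F'\hat\Sigma^2F').$$
Now $\hat\Sigma^{1/2}(F-F')\hat\Sigma^{1/2}$ is an orthogonal projection of rank $g$, and $F\hat\Sigma^2F=PP^\top$. Hence
$$g/\|\hat\Sigma\|\le h\le g\|\hat\Sigma^{-1}\|,\qquad|\Phi-h|\le2g\omega .\tag{15}$$
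By Jensen's inequality, $w:=v(\mathcal V)-v(\mathcal V')=\mathbb Eh/n\ge cg/n$.

*Taylor coefficients.* The Neumann series for $F$ and the identity $P=\Pi+FY(I-\Pi)$ give, through degree three,
$$\begin{aligned}
\operatorname{tr}F&=p-\operatorname{tr}(\Pi Y)+\operatorname{tr}(\Pi Y)^2-\operatorname{tr}(\Pi Y)^3+\cdots,\\
\operatorname{tr}PP^\top&=p+\operatorname{tr}(\Pi Y^2)-\operatorname{tr}(\Pi Y)^2-2\operatorname{tr}(\Pi Y\Pi Y^2)+2\operatorname{tr}(\Pi Y)^3+\cdots,
\end{aligned}$$
where $\operatorname{tr}(\Pi Y)^j$ is the trace of the $j$th power. The terms $\operatorname{tr}(\Pi Y)^2$ cancel in the sum.

Put $\Gamma=\Pi-\Pi'$. The Taylor series of $\Phi$ then begins
$$2g-\operatorname{tr}(\Gamma Y)+\operatorname{tr}(\Gamma Y^2)+\Phi_3(Y).$$
The linear term has mean zero. Since $\mathbb EY^2=(\mathbb E|x|^2xx^\top-I)/n$, the quadratic term has mean $g\nu/n$, and $0\le\nu\le Cd$.

By telescoping, the cubic term $\Phi_3$ is a fixed linear combination of terms $\operatorname{tr}(\Gamma YAYBY)$ with $A,B\in\{I,\Pi,\Pi'\}$. Put $Y_1=xx^\top-I$. By independence and centring, such a term has mean $n^{-2}\mathbb E\operatorname{tr}(\Gamma Y_1AY_1BY_1)$. In absolute value this is at most
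$$\frac1{n^2}\sum_{a=1}^g\mathbb E\big[\|Y_1\|\,\|W_aY_1\|_F^2\big]\le\frac2{n^2}\sum_{a=1}^g\mathbb E\big[(|x|^2+1)(|x|^2|W_ax|^2+1)\big]\le\frac{Cgd^2}{n^2}.$$
The last step is Hölder's inequality, since $|x|^2$ and $|W_ax|^2$ have $L^3$ norms at most $Cd$ and $C$.

*Remainders proportional to $g$.* Replace $Y$ by $zY$, for complex $z$ with $|z|\|Y\|\le1/2$. On the complexification of $\mathcal M$, the operators $F$ and $F'$ are analytic in $z$ and have norm at most $2$.

Their difference vanishes on $\mathcal V^\perp$ and on $(I+zY)\mathcal V'$. These subspaces meet only in zero, because $\Pi(I+zY)$ is injective on $\mathcal V$. So $F-F'$ has rank at most $g$. Writing
$$F\hat\Sigma^2F-F'\hat\Sigma^2F'=(F-F')\hat\Sigma^2F+F'\hat\Sigma^2(F-F'),$$
we obtain $|h(zY)|,|\Phi(zY)|\le40g$. By Cauchy's estimate, their Taylor terms of degree $j$ are at most $40g(2\|Y\|)^j$ in absolute value.

For $\|Y\|\le1/4$, sum the tails of these series. For $\|Y\|>1/4$, use the same bounds on the low-degree terms, together with (15) and $\omega\le5\|Y\|\|\hat\Sigma^{-1}\|$. In both cases:

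- the remainder of $h$ after degree one is at most $Cg(1+\|\hat\Sigma^{-1}\|)\|Y\|^2$;
- the remainder of $\Phi$ after degree three is at most $Cg(1+\|\hat\Sigma^{-1}\|)\|Y\|^4$.

Cauchy–Schwarz and (12) now give
$$\mathbb Eh=g+O(gd/n),\qquad \mathbb E\Phi=2g+g\nu/n+O(gd^2/n^2).\tag{16}$$
By (14) and (16),
$$\frac{\mathcal R(\mathcal V)-\mathcal R(\mathcal V')}{\tau^2}=\mathbb E\Phi-2g+(n^\star-n)w=(n^\star+\nu-n)w+O(gd^2/n^2).$$
Since $w\ge cg/n$, this proves (5).

*Optimality.* Take Gaussian inputs, $d'=1+d^2$ and $\mathcal V'=\mathcal V_0=\{0\}$. Let $\mathcal V$ consist of the maps
$$x\mapsto2^{-1/2}\big(\langle u,x\rangle,\ d^{-1/2}u\otimes x\big),\qquad u\in\mathbb R^d .$$
The parametrization by $u$ is an isometry. In these coordinates, $\Pi\hat\Sigma^j\Pi=(\hat\Sigma^j+M_jI)/2$, where $M_j$ is the mean $j$th power of the eigenvalues $\lambda_1,\dots,\lambda_d$ of $\hat\Sigma$. By (14), the number $e$ in (5) satisfies
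$$-\frac{we}{d}=-2+\mathbb E\,\frac1d\sum_{i=1}^d\Big[\Big(1-\frac{d+1}n\Big)\frac{2}{\lambda_i+M_1}+\frac{2(\lambda_i^2+M_2)}{(\lambda_i+M_1)^2}\Big].$$

Let $n,d\to\infty$ with $d/n\to\varphi$, for a small $\varphi>0$. Then $M_1\to1$ and $M_2\to1+\varphi$ in probability, and the empirical law of the $\lambda_i$ converges to the law of Marchenko and Pastur (1967). The bracket is at most $2/M_1+2+2M_2/M_1^2$. This is bounded in $L^2$, because $ndM_1\sim\chi^2_{nd}$ and $M_2\le\|\hat\Sigma\|M_1$. So the expectations converge as well.

Under the limit law, $s=\lambda-1$ satisfies $|s|\le3\sqrt\varphi$, and its first four moments are $0,\ \varphi,\ \varphi^2,\ 2\varphi^2+\varphi^3$. The limit of $-we/d$ is therefore
$$\begin{aligned}
-1+\mathbb E\frac{1-\varphi}{1+s/2}+\mathbb E\frac{s^2/4+\varphi/2}{(1+s/2)^2}
&=-1+\Big(1-\frac{3\varphi}4-\frac{\varphi^2}4\Big)+\Big(\frac{3\varphi}4+\frac{\varphi^2}2\Big)+O(\varphi^{5/2})\\
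&=\frac{\varphi^2}4+O(\varphi^{5/2}).
\end{aligned}$$
Likewise, $w\to\varphi(1+O(\varphi))$. Thus $en/d^2\to-1/4+O(\sqrt\varphi)$, which is bounded away from zero for all small $\varphi$. ∎

### Proof of Theorem 7

Let $M=Q-Q'$, regarded as an operator on $\mathcal V_0^\perp$. We have
$$Q-Q'=\mathbb E\big[(P'-P)^\top(I-P)+(I-P')^\top(P'-P)\big].$$
Each of the two products has rank at most $g$ and norm at most $\omega$. Hence $\|M\|\le C$ and $\|M\|_{\rm HS}\le C\sqrt g$. The traceless part $M^\circ$ obeys the same bounds, with a larger constant.

By (13), the risk difference deviates from its mean over $R$ by $\tau^2X$, where $X=D\langle R,M^\circ R\rangle$.

Write $R=z/|z|$, with $z$ standard Gaussian in $\mathcal V_0^\perp$. Then $|z|^2$ has mean $D$ and is independent of $R$. For $|s|\|M^\circ\|\le1/4$, Jensen's inequality and the chi-square moment generating function give
$$\mathbb E\exp(sX)\le\mathbb E\exp\big(s\langle z,M^\circ z\rangle\big)\le\exp\big(2s^2\|M^\circ\|_{\rm HS}^2\big).$$
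So for either sign and every $u>0$,
$$\mathbb P(\pm X\ge u)\le\exp\big(-c\min(u^2/g,\,u)\big).$$
By Theorem 6, the mean difference has the sign of $n^\star+\nu-n$, and its absolute value is at least $c\tau^2\gamma g$. Taking $u=c\gamma g$ proves the first claim.

For (6), note that $Q=I-\Pi+\mathbb E(P-\Pi)^\top(P-\Pi)$. The last term is positive semidefinite and has trace $\mathbb E\operatorname{tr}PP^\top-p$. The estimates (16) hold for any nested pair of subspaces. Applied to $\{0\}\subseteq\mathcal V$, they show that this trace tends to zero.

Thus $Q\to I-\Pi$, and likewise $Q'\to I-\Pi'$. By (16), we also have $n^\star w\to g/\lambda$. Substituting these limits into (13) gives (6). ∎
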